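## Research Article

Claude

*Autonomous unpublished manuscript*

### A Sharp Threshold for the Power Penalty Approach to Gaussian Linear Complementarity Problems

**Abstract:** Hu, Huang, Luo and Chen proved that a power penalty method for the Horizontal Linear Complementarity Problem (HLCP) converges under a positive definiteness assumption. We determine how far this assumption can be relaxed for the random pair $A=\mu I+G$, $B=I$. Here $G$ has independent $N(0,1/n)$ entries, $\mu>0$ and the power $k>1$ are fixed, and $n\to\infty$. The threshold for their assumption is $\mu=\sqrt2$, whereas the threshold for the method is $\mu=1/\sqrt2$. Above it, with probability exponentially close to one, all roots of the penalty equation approach the solution set at the rate $O(\lambda^{-k})$, for every right-hand side. Below it, with probability tending to one, at least $e^{cn}$ branches of roots diverge like $\lambda^{k/(k-1)}$, for every right-hand side. These roots are created by the power: for a Gaussian right-hand side the HLCP has one solution on average, and for $k\le1$ almost surely no root diverges.

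**Keywords:** Convergence rate, horizontal linear complementarity problem, power penalty methods, random matrices, spurious roots

#### INTRODUCTION

We study the following problem and its penalized form.

**Problem 1:** For $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, find $x,y\in\mathbb R^n$ with:

$$Ax-By=q,\qquad x\le0,\qquad y\le0,\qquad x^Ty=0\tag{1}$$

**Problem 2:** For $\lambda>1$ and $k>0$, find $x_\lambda,y_\lambda\in\mathbb R^n$ with:

$$Ax_\lambda-By_\lambda=q,\qquad x_\lambda+\lambda[y_\lambda]_+^{1/k}=0\tag{2}$$

We speak of *solutions* of Problem 1 and *roots* of Problem 2.

The power penalty method for linear complementarity problems in $\mathbb R^n$ is due to Wang and Yang (2008), and Huang and Wang (2010) extended it to $\xi$-monotone maps. Tian *et al.* (2015) treated a related penalty for uniform $\xi$-$P$-functions, which in the linear case means $P$-matrices. Hu *et al.* introduced Problem 2. They proved that its root is unique, bounded and within $O(\lambda^{-k/2})$ of the solution, under the following assumption:

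**A1:** For some $\beta$, the matrix $H=\begin{bmatrix}A&-B\\ I-\beta A&\beta B\end{bmatrix}$ is positive definite.

Such estimates favour a large power $k$. We ask how much of A1 is needed when $k>1$, and answer this question for the model:

**A2:** $B=I$ and $A=\mu I+G$, where $\mu>0$ is fixed and the entries of $G$ are independent $N(0,1/n)$.

For large $n$, A1 fails when $\mu<\sqrt2$, and $A$ is not even a $P_0$-matrix when $\mu<1$ (Remark 1). Theorem 1 shows that the method nevertheless converges for all $\mu>1/\sqrt2$. Theorem 3 shows that this constant cannot be lowered: for $\mu<1/\sqrt2$ there are exponentially many divergent roots. Both statements hold with probability tending to one.

The closest probabilistic work comes from ecology and neural networks. Bunin (2017) predicted a transition at $\mu=1/\sqrt2$ for random Lotka–Volterra equilibria by the non-rigorous cavity method. Clenet *et al.* (2023) proved unique solvability of the associated complementarity problem for $\mu>\sqrt2$. Exponential growth of the *mean* number of equilibria of random systems was studied by Wainrib and Touboul (2013) and by Fyodorov and Khoruzhenko (2016). A mean can be dominated by rare instances, as the replica calculation of Ros *et al.* (2023) indicates for Lotka–Volterra systems. Rigorous counts for *typical* instances are known for rotation invariant fields on spheres (Subag, 2017; Kivimae, 2024). Our equation is neither rotation invariant nor odd, and we know of no earlier proof of a typical exponential count for a network equation of this kind.

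Throughout, $\|\cdot\|$ is the Euclidean or operator norm, scalar functions act componentwise, and $g_s$ is the density of $N(0,sI_n)$. A *Gaussian* $q$ has law $N(0,I_n)$ and is independent of $G$. The positive constants $c,C$ do not depend on $n$, which is taken large. The next section reformulates Problem 2, and the two sections after it treat the two sides of the threshold.

#### THE RANDOM PROBLEM AND ITS PENALTY FORMULATION

Assume A2 from now on. Almost surely all principal minors of $A$ are nonzero. We use the standard bound $P(\|G\|>2+t)\le e^{-nt^2/2}$ (Davidson and Szarek, 2001).

**Remark 1:** For $B=I$ the quadratic form of $H$ is $x^TAx-\beta y^TAx+\beta\|y\|^2$. Thus A1 holds exactly when $A$ is positive definite. The least eigenvalue of $(G+G^T)/2$ tends to $-\sqrt2$, so the threshold for A1 is $\mu=\sqrt2$. The least real eigenvalue of $G$ tends to $-1$ in probability (Rider and Sinclair, 2014). For $\mu<1$, the matrix $A$ therefore has a negative eigenvalue, and is not $P_0$, with probability tending to one.

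Put $u=-x_\lambda\ge0$ and let $S$ be its support. Then $y_\lambda=-Au-q$, and Problem 2 reads:

$$u_S=-A_{SS}^{-1}\left(q_S+\lambda^{-k}u_S^k\right),\qquad (Au+q)_{S^c}\ge0\tag{3}$$

Problem 1 is the same system without the term in $\lambda^{-k}$. The next proof is the classical sign invariance argument; see, e.g., Todd (1986).

**Proposition 1:** For Gaussian $q$, the mean number of solutions of Problem 1 is one, and almost surely every solution is strictly complementary. If $k=1$, the mean number of roots of Problem 2 is also one.

**Proof:** Fix $S$ and put $u_S=-A_{SS}^{-1}q_S$, $u_{S^c}=0$. The vector $(u_S,(Au+q)_{S^c})$ is an invertible linear image of $q$, so almost surely it has no zero entry. For a diagonal sign matrix $D$, the substitution $(A,q)\to(DAD,Dq)$ preserves the law of the data and multiplies this vector by $D$. Hence the vector is positive with probability $2^{-n}$. Now sum over $S$. For $k=1$, system (3) is that of Problem 1 with $\mu+1/\lambda$ in place of $\mu$. ∎

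Let $k>1$. Define $\phi(z)=0$ for $z\le0$. For $z>0$, let $\phi(z)$ be the positive root of $\mu\phi+\phi^k=z$. On $(0,\infty)$ the function $\phi$ is smooth, increasing and concave, with:

$$\phi(z)\le\min\{z/\mu,\ z^{1/k}\},\qquad \phi'(z)\le\frac1\mu,\qquad|\phi''(z)|\le\frac{k}{\mu z}\tag{4}$$

$$\vartheta(z):=1-\frac{z\phi'(z)}{\phi(z)}=\frac{(k-1)\phi(z)^{k-1}}{\mu+k\phi(z)^{k-1}}\in(0,1)\tag{5}$$

The function $\vartheta$ is increasing. We set $\vartheta=0$ on $(-\infty,0]$.

**Problem 3:** For $b\in[0,1]$, find $w\in\mathbb R^n$ with:

$$F_b(w):=w+G\phi(w)+bq=0\tag{6}$$

A zero of $F_b$ is *regular* if it has no zero coordinate and the Jacobian $J=I+G\,\mathrm{diag}(\phi'(w))$ is nonsingular.

**Proposition 2:** Let $k>1$ and $R=\lambda^{k/(k-1)}$. The formula

$$(x_\lambda,y_\lambda)=R\,\bigl(-\phi(w),\ w-\mu\phi(w)\bigr)\tag{7}$$

is a bijection from the zeros of $F_{1/R}$ to the roots of Problem 2, with inverse $w=(y_\lambda-\mu x_\lambda)/R$. For fixed $G$ and $q$, zeros of $F_b$ exist and are bounded uniformly in $b\in[0,1]$.

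**Proof:** Since $\lambda R^{1/k}=R$, formula (7) parametrizes the pairs that satisfy the second equation in (2). For these pairs, $Ax_\lambda-y_\lambda-q=-RF_{1/R}(w)$. By (4), $\|\phi(w)\|=o(\|w\|)$ at infinity. This gives the bound, and Brouwer's theorem gives existence. ∎

For Gaussian $q$ we write:

$$X=[\,G,\ q/\sqrt n\,],\qquad\psi(w)=\begin{pmatrix}\phi(w)\\ b\sqrt n\end{pmatrix},\qquad s(w)=\frac{\|\psi(w)\|^2}{n}$$

Then $F_b(w)=w+X\psi(w)$, and the entries of $X$ are independent $N(0,1/n)$. When $b=0$, the last column plays no role. If $s(w)>0$, the density of $F_b(w)$ at $0$ is $g_{s(w)}(w)$. Given $F_b(w)=0$, the matrix $X$ has the law of:

$$-\frac{w\psi^T}{\|\psi\|^2}+X^0\Pi,\qquad\Pi=I-\frac{\psi\psi^T}{\|\psi\|^2}\tag{8}$$

where $X^0$ is an unconditioned copy of $X$. Finally, put $\gamma=1+1/n$. We shall round variances to the grid $\gamma^{\mathbb Z}$ by means of:

$$g_s\le\gamma^{n/2}g_{s'}\le2g_{s'}\qquad(s\le s'\le\gamma s)\tag{9}$$

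#### CONVERGENCE ANALYSIS

We first show that the zeros of $F_0$ are the only obstacle to convergence.

**Lemma 1:** Let all principal minors of $A$ be nonzero. Suppose that $k\le1$, or that $k>1$ and $F_0$ vanishes only at $0$. Then for each $q$ there is a constant $M=M(A,q,k)$ such that, for all large $\lambda$, every root of Problem 2 is within $M\lambda^{-k}$ of a solution of Problem 1.

**Proof:** Otherwise there is a sequence of roots, with $\lambda\to\infty$ and a common support $S$, along which $\lambda^k$ times the distance to the solution set tends to infinity. (The distance to the empty set is infinite.)

We claim that $\|\lambda^{-k}u^k\|=o(1+\|u\|)$. This is clear for $k\le1$. For $k>1$, the corresponding zeros $w$ are bounded and can accumulate only at zeros of $F_0$. So $w\to0$ and $\lambda^{-k}u_i^{k-1}=\phi(w_i)^{k-1}\to0$, which proves the claim.

By (3), $u$ is bounded, and then $u_S=-A_{SS}^{-1}q_S+O(\lambda^{-k})$. The limit solves Problem 1, a contradiction. ∎

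**Lemma 2:** If $k>1$ and $\mu>1/\sqrt2$, then $F_0$ vanishes only at $0$, with probability at least $1-Ce^{-cn}$.

**Proof:** A zero with $\phi(w)=0$ equals $0$. Fix a sign pattern of $w$ that has both a positive entry and a zero entry. On this pattern $(G,w)\mapsto F_0(w)$ is a smooth submersion, so its zero set has dimension less than $n^2$. Almost surely, then, no zero has this pattern.

On the remaining open orthants $F_0$ is a smooth Gaussian field with nondegenerate values. The Kac–Rice formula (Azaïs and Wschebor, 2009, Theorem 6.2 and Proposition 6.5) gives the mean number of its zeros in a Borel subset $U$ of these orthants as:

$$\int_U E\bigl[\,|\det J|\ \big|\ F_0(w)=0\bigr]\,g_{s(w)}(w)\,dw\tag{10}$$

Since $P(\|G\|>3)\le e^{-n/2}$, it suffices to take $U$ defined by $\|w\|\le3\|\phi(w)\|$. Jensen's inequality gives $\|w\|^2/n\ge s(w)^k$, so $s(w)^{k-1}\le9$ on $U$. We split (10) into the shells $s'/\gamma<s(w)\le s'$, with $s'\in\gamma^{\mathbb Z}$.

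*Shells with $s'\le e^{-n^2}$.* At a zero, $Jw=-G(\vartheta(w)\phi(w))$, with the product taken componentwise. By (4) and (5), the least singular value of $J$ is at most $C\|G\|(ns')^{(k-1)/2}$. The other singular values are at most $1+\|G\|/\mu$. By (8), conditionally $\|G\|\le3+\|G^0\|$, where $G^0$ is a copy of $G$. The conditional mean of $|\det J|$ is therefore at most $C^n(s')^{(k-1)/2}$. By (9), these shells contribute at most $e^{-cn^2}$ in total.

*The other $O(n^3)$ shells.* Put $\Delta(G)=\det(I+G\,\mathrm{diag}(\phi'(w)))$. Distinct principal minors of $G$ are orthogonal in $L^2$, so:

$$d(w):=E\Delta(G)^2=\sum_{S}\frac{|S|!}{n^{|S|}}\prod_{i\in S}\phi'(w_i)^2$$

Let $N=-w\phi(w)^T/\|\phi(w)\|^2$, so that $\|N\|\le3$. The function $\xi\mapsto\Delta(G+\xi\phi(w)^T)$ is affine. By (8) and Jensen's inequality, the conditional mean of $(\det J)^2$ is at most $E\Delta(G^0+N)^2$.

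Let $\zeta\sim N(0,1/n)$ be the coordinate of $G^0$ along the rank one matrix $N/\|N\|$. Then $\Delta(G^0)=\Delta_0+\Delta_1\zeta$, with $(\Delta_0,\Delta_1)$ independent of $\zeta$. Hence $E\Delta_1^2\le nd(w)$ and:

$$E\Delta(G^0+N)^2\le2d(w)+18E\Delta_1^2\le20\,n\,d(w)$$

Now let $w$ have density $g_{s'}$. Then $E\phi'(w_i)^2\le1/(2\mu^2)<1$, so $Ed(w)\le\sum_{j\ge0}(2\mu^2)^{-j}\le C$. On the shell, (4) gives $\|[w]_+\|^2\ge\mu^2ns'/\gamma$, whereas the mean of $\|[w]_+\|^2$ is $ns'/2$. The shell thus has probability at most $e^{-cn}$, uniformly in $s'$. By (9) and the Cauchy–Schwarz inequality, it contributes at most $C\sqrt n\,e^{-cn/2}$. Summing over the shells proves the lemma. ∎

**Theorem 1:** Assume A2 with $\mu>1/\sqrt2$, and fix $k>1$. Each of the following holds with probability at least $1-Ce^{-cn}$.

(i) For every $q$, Problems 1 and 2 are solvable, and all roots are within $O(\lambda^{-k})$ of the solution set as $\lambda\to\infty$.

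(ii) For Gaussian $q$, the solution is unique. For all large $\lambda$ the root is also unique, and its error has exact order $\lambda^{-k}$.

The constants in the rates may depend on $A$, $q$ and $k$.

**Proof:** Part (i) follows from Proposition 2 and Lemmas 1 and 2.

For (ii), let $Z_n$ be the number of solutions. Proposition 1 and (i) give:

$$P(Z_n\ge2)\le EZ_n-P(Z_n\ge1)=P(Z_n=0)\le Ce^{-cn}$$

Suppose that the solution $(x,y)$ is unique and strictly complementary. For large $\lambda$, every $x_\lambda$ is close to $x$ and has the same support. The right side of the equation in (3) is then a contraction near $-x_S$, so the root is unique. Finally:

$$\|y_\lambda-y\|\ge\|[y_\lambda]_+\|=\lambda^{-k}\|(-x_\lambda)^k\|\tag{11}$$

and $x\ne0$ unless $q\ge0$, which has probability $2^{-n}$. ∎

**Remark 2:** The identity in (11) shows that a root with $x_\lambda\neq0$ never satisfies $y_\lambda\le0$. Of the two feasibility conditions asserted by Hu *et al.*, only $x_\lambda\le0$ holds in general.

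#### DIVERGENCE ANALYSIS

In this section $0<\mu<1/\sqrt2$ and $k>1$. We construct a random measure that lies almost entirely next to zeros of $F_b$. Its total mass is of order one, while every ball of radius $c\sqrt n$ has exponentially small mass.

The measure is a smoothed version of giving each zero the weight $1/|\det J|$, as in the sum rule of Hannay and Ozorio de Almeida (1984). Inequality (b) below is the chaos criterion of neural mean field theory (Sompolinsky *et al.*, 1988; Poole *et al.*, 2016). Revealing the random matrix along a Brownian motion is an idea of Comets and Neveu (1995). No result of these papers is used.

Let $Z$ be standard normal and $V(s)=E\phi(\sqrt sZ)^2$.

**Lemma 3:** There is $b_0\in(0,1)$ such that the following hold for $0\le b\le b_0$.

(a) The equation $s=b^2+V(s)$ has a unique positive root $s_*$. Moreover $V'(s_*)<1$ and $b^2\le s_*/4$.

(b) $E\phi'(\sqrt{s_*}Z)^2>1$.

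(c) Let $K(r)=b^2+E\phi(z_1)\phi(z_2)$, where $(z_1,z_2)$ is centered Gaussian with variances $s_*$ and covariance $r$. For $t\in[0,1]$, the equation $r=tK(r)$ has a unique root $r_t$ in $(-s_*,s_*)$. The function $f(t)=1/(1-tK'(r_t))$ is finite, continuous and strictly increasing on $[0,1]$, with $f(0)=1$.

**Proof:** Let $z=\sqrt sZ$. By (5), $sV'(s)=E[\phi(z)^2(1-\vartheta(z))]<V(s)$. Thus $V(s)/s$ decreases strictly, from $1/(2\mu^2)>1$ to $0$. So $s_*$ exists, is unique, depends continuously on $b$ and satisfies $V'(s_*)<1$. This gives (a) for small $b_0$.

For $z>0$ write $\phi(z)=z\rho(z)$, so that $\phi'^2=(z\rho^2)'+z^2\rho'^2$. Gaussian integration by parts gives:

$$E\phi'(z)^2=V(s)/s+E[z^2\rho'(z)^2;\ z>0]>V(s)/s$$

This proves (b) for $b=0$, and by continuity for small $b$.

By the Hermite expansion, $K$ is a power series with nonnegative coefficients. It satisfies $K(s_*)=s_*$, $K'(s_*)=E\phi'^2>1$ and $K'(0)=(E\phi')^2>0$. Since $K\ge0$, there is no negative root. On $[0,s_*]$ the function $tK(r)-r$ is convex, nonnegative at $0$ and negative just to the left of $s_*$. It therefore has exactly one zero in $[0,s_*)$, and its slope there is negative. By the implicit function theorem $r_t$ is continuous and increasing, and (c) follows. ∎

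Fix $b\in[0,b_0]$ and let $q$ be Gaussian. Constants may now depend on $b$. Choose $\delta>0$ with $\delta\le s_*/4$ and $\delta<s_*-r_1^2/s_*$; it will be decreased once, in Lemma 5. Put:

$$\mathcal I=[s_*-\delta,\ s_*+\delta],\qquad\Omega=\{w:\ s(w)\in\mathcal I\}$$

For $w\in\Omega$ we have $\|\phi(w)\|^2\ge ns_*/2$. The coordinates with $\phi(w_i)^2\ge s_*/4$ therefore contribute at least $ns_*/4$ to $\|\phi(w)\|^2$. For such a coordinate and $\alpha\in[1/2,2]$, the derivative of $\phi(\alpha w_i)/\alpha$ in $\alpha$ is $-\vartheta(\alpha w_i)\phi(\alpha w_i)/\alpha^2\le-c\,\phi(w_i)$. Hence, with $c_1$ independent of $\delta$:

$$\sum_i\vartheta(w_i)\phi(w_i)^2\ge c_1n,\qquad\|\phi(\alpha w)-\alpha\phi(w)\|\ge c_1|\alpha-1|\sqrt n\tag{12}$$

The moments of our measure are Gaussian integrals whose covariance depends on the variable of integration. Let $\mathbf w=(w^1,\dots,w^m)\in\mathbb R^{n\times m}$, and let $p_Q(\mathbf w)$ be the density under which the $n$ rows are independent $N(0,Q)$. For an $m\times m$ correlation matrix $T=(t_{aa'})$ with entries in $[0,1]$, put:

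$$Q_T(\mathbf w)=\bigl(t_{aa'}\,\psi(w^a)^T\psi(w^{a'})/n\bigr)_{a,a'}$$

Let $Q_*$ have diagonal entries $s_*$ and off-diagonal entries $r_{t_{aa'}}$.

**Lemma 4:** Fix $m$ and $T$. Let $\mathcal K$ be a compact set of positive definite matrices with $Q_*$ in its interior. Let $T_n=T+O(1/n)$ be correlation matrices, and write $\hat Q=Q_{T_n}(\mathbf w)$. Then:

$$\int_{\{\hat Q\in\mathcal K\}}p_{\hat Q}(\mathbf w)\,d\mathbf w\ \longrightarrow\ (1-V'(s_*))^{-m}\prod_{a<a'}f(t_{aa'})\tag{13}$$

**Proof:** Let $\mathcal T(Q)$ be the mean of $Q_T(\mathbf w)$ under $p_Q$. This map is smooth and independent of $n$. By Lemma 3, its only positive definite fixed point is $Q_*$. Let $L$ be its derivative at $Q_*$.

The entry $\mathcal T_{aa'}$ depends only on $Q_{aa}$, $Q_{a'a'}$ and $Q_{aa'}$. So $L$ is triangular, and the right side of (13) equals $1/\det(I-L)$. In particular $I-L$ is invertible, and compactness gives:

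$$\|\mathcal T(Q)-Q\|\ge c\|Q-Q_*\|\qquad(Q\in\mathcal K)\tag{14}$$

For $Q\in\mathcal K$ put $\xi=\sqrt n(\mathbf w^T\mathbf w/n-Q)$ and $(\zeta,\xi)_Q=\frac12\mathrm{tr}(Q^{-1}\zeta Q^{-1}\xi)$. For bounded symmetric $\zeta$, Taylor's formula gives, uniformly on $\mathcal K$:

$$\log\frac{p_{Q+\zeta/\sqrt n}(\mathbf w)}{p_Q(\mathbf w)}=(\zeta,\xi)_Q-\tfrac12(\zeta,\zeta)_Q+O\Bigl(\frac{1+\|\xi\|}{\sqrt n}\Bigr)\tag{15}$$

Under $p_Q$, both $\mathbf w^T\mathbf w/n$ and $\hat Q$ are averages of $n$ independent subexponential matrices. In particular, each fixed exponential moment of $\|\xi\|$ is bounded for large $n$.

*The tail.* Take a maximal $n^{-1/2}$-separated subset $\{Q_j\}$ of $\mathcal K$. By (15) and Cauchy–Schwarz, the set $\{\|\hat Q-Q_j\|\le n^{-1/2}\}$ contributes at most $C$ times the square root of its $p_{Q_j}$-probability. The mean of $\hat Q$ under $p_{Q_j}$ is $\mathcal T(Q_j)+O(1/n)$. By (14) and Bernstein's inequality, the contribution is at most $C\exp(-cn\|Q_j-Q_*\|^2)$. Summing over $j$, the contribution of $\{\sqrt n\|\hat Q-Q_*\|>M\}$ tends to $0$ as $M\to\infty$, uniformly in large $n$.

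*The main part.* Take $Q=Q_*$ and $\zeta=\sqrt n(\hat Q-Q_*)$. Under $p_{Q_*}$, the pair $(\xi,\zeta)$ converges in law to a centered Gaussian pair, denoted by the same letters.

The derivative of the log-density of one row $z$ in a direction $D$ is $(D,zz^T-Q_*)_{Q_*}$. Differentiating the means $Q$ and $\mathcal T(Q)$ therefore gives:

$$E[(D,\xi)_{Q_*}\xi]=D,\qquad E[(D,\xi)_{Q_*}\zeta]=LD$$

So $\xi$ is standard Gaussian for this inner product, and $\zeta=L\xi+\eta$ with $\eta$ independent of $\xi$. Let $|\cdot|$ be the associated norm. Apply (15) on $\{\|\zeta\|\le M\}$, where the likelihood ratios are uniformly integrable. Letting $n\to\infty$ and then $M\to\infty$, we obtain the limit:

$$E\,e^{(\zeta,\xi)_{Q_*}-|\zeta|^2/2}=E_\eta\int\frac{e^{-|(I-L)\xi-\eta|^2/2}}{(2\pi)^{m(m+1)/4}}\,d\xi=\frac1{\det(I-L)}$$

This proves (13). ∎

Let $(X_t)_{0\le t\le1}$ be a matrix Brownian motion with $X_1=X$ and filtration $\mathcal F_t$. For $t<1$ define:

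$$\nu_t(dw)=1_\Omega(w)\,g_{(1-t)s(w)}\bigl(w+X_t\psi(w)\bigr)\,dw,\qquad W_t=\nu_t(\mathbb R^n)$$

On $\Omega$, the integrand is the conditional density of $F_b(w)$ at $0$ given $\mathcal F_t$. Thus $W_t$ is a positive martingale. Put $t_n=1-e^{-n^3}$ and $\nu=\nu_{t_n}$.

**Lemma 5:** If $\delta$ is small enough, then $EW_{t_n}^2\to(1-V'(s_*))^{-2}f(1)$, and there are $\delta_1,c_2>0$ such that:

$$E\,(\nu\otimes\nu)\{\|w-\tilde w\|\le\delta_1\sqrt n\}\le e^{-c_2n}\tag{16}$$

**Proof:** Take $m=2$, $\mathbf w=(w,\tilde w)$ and $t_{12}=t_n$. The measure $E(\nu\otimes\nu)$ has density $p_{\hat Q}$ on $\Omega^2$. Write:

$$p_{\hat Q}=g_s(w)\,g_v(\tilde w-\alpha w),\qquad s=\hat Q_{11},\quad\alpha=\hat Q_{12}/s\ge0,\quad v=\hat Q_{22}-\alpha^2s$$

By Lemma 4, the region $v\ge\delta$ gives the stated limit. Also:

$$v\le\hat Q_{11}+\hat Q_{22}-2\hat Q_{12}\le\frac{\|w-\tilde w\|^2}{n\mu^2}+o(1)$$

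So, with $\delta_1=\mu\sqrt{\delta/2}$, both claims follow once the region $v<\delta$ is shown to contribute at most $e^{-c_2n}$.

In this region $2/5\le\alpha^2\le5/3$. Since $\hat Q\succeq(1-t_n)\,\mathrm{diag}(\hat Q)$, we have $v\ge ce^{-n^3}$. Since $\psi\ge0$, we also have $\|\phi(\tilde w)-\alpha\phi(w)\|^2\le nv$.

*Rounding.* Choose $s',v'\in\gamma^{\mathbb Z}$ with $\gamma s\le s'<\gamma^2s$ and $\gamma v\le v'<\gamma^2v$. Choose $\alpha'=1+h\sqrt{v'}$, with $h\in n^{-2}\mathbb Z$, such that $|\alpha-\alpha'|\le n^{-2}\sqrt{v'}$. Then $\alpha'\in[1/2,2]$ and:

$$\frac{\|\tilde w-\alpha'w\|^2}{v'}\le\frac{\|\tilde w-\alpha w\|^2}{v}+\frac{2\|w\|^2}{n^3},\qquad\frac1s-\frac1{s'}\ge\frac2{n^3}$$

Consequently $p_{\hat Q}\le e^2g_{s'}(w)g_{v'}(\tilde w-\alpha'w)$. For large $n$ we also have:

$$w\in\Omega,\qquad\|\phi(\tilde w)-\alpha'\phi(w)\|^2\le nv'\tag{17}$$

Each triple $(s',v',h)$ thus contributes at most $e^2$ times the probability of (17) when $w=\sqrt{s'}\,\mathbf Z$ and $\tilde w=\alpha'w+\sqrt{v'}\,\mathbf Z'$. Here $\mathbf Z,\mathbf Z'$ are independent standard normal vectors.

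*Large $|h|$.* By (4) and (12), the event (17) forces $\|\mathbf Z'\|\ge\mu(c_1|h|-1)\sqrt n$. Its probability is at most $e^{-cnh^2}$ for $|h|\ge h_0$, where $h_0$ does not depend on $\delta$.

*Bounded $h$.* Let $|h|\le h_0$ and $U_i=(\phi(\tilde w_i)-\alpha'\phi(w_i))/\sqrt{v'}$. Almost surely $U_i$ is a continuous function of $(s',v',h)$ up to $v'=0$, where it equals:

$$\phi'(w_i)Z_i'-h\,\vartheta(w_i)\phi(w_i)$$

At $s'=s_*$ and $v'=0$, its second moment is at least $E\phi'(w_i)^2>1$, by Lemma 3(b). By Dini's theorem and bounded convergence, there are $M,c>0$ and a small $\delta$ such that $E\min\{U_i^2,M\}\ge1+c$ whenever $|s'-s_*|\le2\delta$, $v'\le2\delta$ and $|h|\le h_0$. The $U_i$ are independent, and (17) requires $\sum U_i^2\le n$. By Hoeffding's inequality this has probability at most $e^{-cn}$.

There are $O(n)$ values of $s'$ and $O(n^4)$ values of $v'$. Summing over these and over $h\in n^{-2}\mathbb Z$ completes the proof. ∎

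Since $f(1)>1$, the second moment alone bounds $W_{t_n}$ from below only with positive probability. Higher moments remove this loss.

**Lemma 6:** For every $\varepsilon>0$ there is $\eta>0$ with $\limsup_nP(W_{t_n}<\eta)\le\varepsilon$.

**Proof:** By Lemma 4 with $m=1$, $W_0\to(1-V'(s_*))^{-1}$. Put $Y_t=W_t/W_0$.

*Joint moments.* Take $m$ copies $X^a$ of the Brownian motion arranged in a tree, so that copies $a\ne a'$ agree until the time $t_{aa'}\le\theta<1$ and then move independently. Let $Y^a$ be the value of $Y$ for copy $a$ at any time in $[\max_{a'\ne a}t_{aa'},1)$. The remaining increments are independent, so the product of the conditional densities is the conditional joint density. Hence:

$$E\prod_aY^a=W_0^{-m}\int_{\Omega^m}p_{Q_T(\mathbf w)}(\mathbf w)\,d\mathbf w\ \longrightarrow\ \prod_{a<a'}f(t_{aa'})\tag{18}$$

To justify the limit, note that $T\succeq(1-\theta)I$. The Schur product theorem gives $Q_T\succeq(1-\theta)\,\mathrm{diag}(Q_T)$. The map $\mathcal T$, extended by continuity, sends the positive semidefinite matrices with diagonal $s_*$ into themselves, with values $\succeq(1-\theta)s_*I$. It has a fixed point there by Brouwer's theorem, and this point must be $Q_*$. So Lemma 4 applies to the set $\mathcal K$ of all $Q\succeq\frac12(1-\theta)s_*I$ with diagonal entries in $\mathcal I$.

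*Conditional moments.* Fix $0\le\tau<\tau'<1$ and an integer $p\ge1$. Put $\kappa=f(\tau')/f(\tau)$ and $j=p(p-1)/2$. Then:

$$E[Y_{\tau'}^p\mid\mathcal F_\tau]-\kappa^jY_\tau^p\longrightarrow0\quad\text{in }L^2\tag{19}$$

Indeed, expand the square and apply (18) with $2p$ copies. Up to the coefficients $1,-2,1$, all three terms tend to $\kappa^{2j}f(\tau)^{p(2p-1)}$.

*The lower tail.* Fix $t\in(0,1)$ and an integer $N$. Choose $0=\tau_0<\dots<\tau_N=t$ with $f(\tau_l)=f(t)^{l/N}$. Each step has $\kappa-1\le C/N$, with $C$ independent of $t$.

Let $\xi_l=Y_{\tau_l}/Y_{\tau_{l-1}}-1$, up to and including the first $l$ with $|\xi_l|>1/2$, and let $\xi_l=0$ afterwards. These are martingale differences. Until the process is stopped we have $Y_{\tau_{l-1}}\ge2^{-N}$. So (19) gives, as $n\to\infty$:

$$E\xi_l^2\le\kappa-1+o(1),\qquad E\xi_l^4\le\kappa^6-4\kappa^3+6\kappa-3+o(1)\le C/N^2+o(1)$$

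The probability that some $|\xi_l|$ exceeds $1/2$ is therefore at most $C/N+o(1)$. Otherwise $\log Y_t\ge\sum\xi_l-\sum\xi_l^2$, and both sums have $L^1$ norm at most $C+o(1)$. Using Markov's inequality and letting $N\to\infty$, we get:

$$\limsup_nP(Y_t<e^{-M})\le C/M$$

with $C$ independent of $t$. Finally, Lemma 5 and the martingale property give $E(Y_{t_n}-Y_t)^2\to f(1)-f(t)$. Hence:

$$\limsup_nP\bigl(Y_{t_n}<e^{-M}/2\bigr)\le C/M+4e^{2M}\bigl(f(1)-f(t)\bigr)$$

Let $t\to1$ and then take $M$ large. ∎

It remains to pass from the measure $\nu$ to exact zeros.

**Lemma 7:** The $\nu$-mass of the points at distance greater than $1$ from every regular zero of $F_b$ tends to $0$ in probability.

**Proof:** Put $\epsilon_n=e^{-n^3/3}$. Call $w\in\Omega$ *good* if $\min_i|w_i|\ge e^{-n}$ and some matrix $\tilde X$ satisfies:

$$w+\tilde X\psi(w)=0,\qquad\|\tilde X-X_{t_n}\|\le\epsilon_n,\qquad\|\tilde X\|\le n,\qquad|\det\tilde J|\ge e^{-n^2}\tag{20}$$

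where $\tilde J$ is the Jacobian at $w$ formed with $\tilde X$. By Bayes' formula:

$$E\,\nu\{w\text{ not good}\}=\int_\Omega P\bigl(w\text{ not good}\mid F_b(w)=0\bigr)\,g_{s(w)}(w)\,dw\tag{21}$$

By (9), with $O(n)$ grid points, the vectors with $\|w\|>n$ or $\min_i|w_i|<e^{-n}$ contribute $o(1)$.

For every other $w$, take $\tilde X=X_1$ under the conditional law (8). The first condition in (20) then holds. We have $X_t=tX_1+\sqrt{t(1-t)}\,X'$, where $X'$ is an independent unconditioned copy of $X$. So the second and third conditions hold with probability $1-o(1)$, uniformly in $w$.

For the fourth condition, note that the rows of $\tilde J$ are independent. By (5) and (12):

$$E\det\tilde J=\det E\tilde J=\frac{nb^2+\sum_i\vartheta(w_i)\phi(w_i)^2}{\|\psi(w)\|^2}\ge c$$

Carbery and Wright (2001, Theorem 8) proved that a polynomial $p$ of degree at most $n$ in Gaussian variables satisfies $P(|p|\le\epsilon E|p|)\le Cn\epsilon^{1/n}$, with an absolute constant $C$. The fourth condition thus fails with probability at most $Cne^{-n}$. Since $W_0$ is bounded, (21) tends to $0$.

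Now return to the unconditioned law. With probability $1-o(1)$ we have $\|X_1-X_{t_n}\|\le\epsilon_n$. On this event, let $w$ be good. Then:

$$\|F_b(w)\|\le C\sqrt n\,\epsilon_n,\qquad\|\tilde J^{-1}\|\le\|\tilde J\|^{n-1}/|\det\tilde J|\le e^{2n^2}$$

On the ball of radius $e^{-4n^2}$ about $w$, no coordinate vanishes. By (4), the Jacobian of $F_b$ on this ball differs from $\tilde J$ by at most $e^{-3n^2}$. So $w'\mapsto w'-\tilde J^{-1}F_b(w')$ is a contraction of the ball into itself. Its fixed point is a regular zero. ∎

We can now count the zeros.

**Theorem 2:** Assume A2 with $0<\mu<1/\sqrt2$. Fix $k>1$ and $b\in[0,b_0]$, and let $q$ be Gaussian. There is $c>0$ such that, with probability tending to one, $F_b$ has at least $e^{cn}$ regular zeros whose mutual distances are at least $c\sqrt n$.

**Proof:** Fix $\varepsilon>0$ and take $\eta$ from Lemma 6. By Lemmas 5–7 and Markov's inequality, both of the following hold with probability at least $1-\varepsilon-o(1)$:

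- The points within distance $1$ of a regular zero have $\nu$-mass at least $\eta/2$.
- Every ball of radius $\delta_1\sqrt n/2$ has $\nu$-mass at most $e^{-c_2n/4}$.

For the second statement, note that the square of the mass of such a ball is at most the product measure appearing in (16).

Take a maximal $(\delta_1\sqrt n/4)$-separated set of regular zeros. The balls of radius $\delta_1\sqrt n/2$ about its points cover a set of mass at least $\eta/2$. It therefore has at least $(\eta/2)e^{c_2n/4}$ points, which exceeds $e^{c_2n/5}$ for large $n$. The constants $\delta_1$ and $c_2$ do not depend on $\varepsilon$, so the theorem follows. ∎

**Theorem 3:** Assume A2 with $0<\mu<1/\sqrt2$, and fix $k>1$.

(i) There is $c=c(\mu,k)>0$ such that, with probability tending to one, the following holds for every $q\in\mathbb R^n$. For all sufficiently large $\lambda$, Problem 2 has at least $e^{cn}$ distinct branches of roots, and on each branch $\lambda^{-k/(k-1)}(x_\lambda,y_\lambda)$ tends to a nonzero limit as $\lambda\to\infty$.

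(ii) There is $\lambda_0=\lambda_0(\mu,k)$, independent of $n$, with the following property. For each fixed $\lambda\ge\lambda_0$ and Gaussian $q$, with probability tending to one, Problem 2 has at least $e^{cn}$ roots at distance at least $c\sqrt n$ from one another and from every solution of Problem 1. Here $c=c(\mu,k,\lambda)>0$.

**Proof:** For (i), apply Theorem 2 with $b=0$. The resulting event depends on $G$ only. For any $q$, the implicit function theorem continues each of the regular zeros of $F_0$ to a zero of $F_b$ for small $b$. Regular zeros are nonzero, so Proposition 2 gives the branches and their limits.

For (ii), put $\lambda_0=b_0^{-(k-1)/k}$ and apply Theorem 2 with $b=1/R$. Since $w=(y_\lambda-\mu x_\lambda)/R$, the corresponding roots are $c\sqrt n$-separated. By Proposition 1, there are at most $n$ solutions with probability at least $1-1/n$. Each solution is at distance less than $c\sqrt n/2$ from at most one of these roots. Discard those roots and decrease $c$. ∎

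#### CONCLUSION

In the model A2, for every fixed $k>1$, the boundedness and convergence of the penalty roots as $\lambda\to\infty$ extend from $\mu>\sqrt2$ to $\mu>1/\sqrt2$. They fail for $0<\mu<1/\sqrt2$. Both statements hold with probability tending to one. Below the threshold a convergent branch may still exist, but it is accompanied by exponentially many divergent ones. By Lemma 1, powers $k\le1$ almost surely produce no divergent roots, so in this model the faster rate for $k>1$ comes at a real cost.

We have not treated the critical value $\mu=1/\sqrt2$, non-Gaussian entries or a random matrix $B$. The exact exponential growth rate of the number of roots also remains open.

#### REFERENCES

Azaïs, J.-M. and M. Wschebor, 2009. *Level Sets and Extrema of Random Processes and Fields*. Wiley, Hoboken.

Bunin, G., 2017. Ecological communities with Lotka–Volterra dynamics. *Phys. Rev. E*, 95: 042414.

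Carbery, A. and J. Wright, 2001. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8: 233-248.

Clenet, M., F. Massol and J. Najim, 2023. Equilibrium and surviving species in a large Lotka–Volterra system of differential equations. *J. Math. Biol.*, 87: 13.

Comets, F. and J. Neveu, 1995. The Sherrington–Kirkpatrick model of spin glasses and stochastic calculus: The high temperature case. *Commun. Math. Phys.*, 166: 549-564.

Davidson, K.R. and S.J. Szarek, 2001. Local operator theory, random matrices and Banach spaces. In: *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland, Amsterdam, pp: 317-366.

Fyodorov, Y.V. and B.A. Khoruzhenko, 2016. Nonlinear analogue of the May–Wigner instability transition. *Proc. Natl. Acad. Sci. USA*, 113: 6827-6832.

Hannay, J.H. and A.M. Ozorio de Almeida, 1984. Periodic orbits and a correlation function for the semiclassical density of states. *J. Phys. A*, 17: 3429-3440.

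Hu, X., C. Huang, A. Luo and H. Chen. A power penalty approach to a horizontal linear complementarity problem. Research article.

Huang, C. and S. Wang, 2010. A power penalty approach to a nonlinear complementarity problem. *Oper. Res. Lett.*, 38: 72-76.

Kivimae, P., 2024. Concentration of equilibria and relative instability in disordered non-relaxational dynamics. *Commun. Math. Phys.*, 405.

Poole, B., S. Lahiri, M. Raghu, J. Sohl-Dickstein and S. Ganguli, 2016. Exponential expressivity in deep neural networks through transient chaos. *Adv. Neural Inf. Process. Syst.*, 29.

Rider, B. and C.D. Sinclair, 2014. Extremal laws for the real Ginibre ensemble. *Ann. Appl. Probab.*, 24: 1621-1651.

Ros, V., F. Roy, G. Biroli, G. Bunin and A.M. Turner, 2023. Generalized Lotka–Volterra equations with random, nonreciprocal interactions: The typical number of equilibria. *Phys. Rev. Lett.*, 130: 257401.

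Sompolinsky, H., A. Crisanti and H.J. Sommers, 1988. Chaos in random neural networks. *Phys. Rev. Lett.*, 61: 259-262.

Subag, E., 2017. The complexity of spherical $p$-spin models: A second moment approach. *Ann. Probab.*, 45: 3385-3450.

Tian, B., Y. Hu and X. Yang, 2015. A box-constrained differentiable penalty method for nonlinear complementarity problems. *J. Global Optim.*, 62: 729-747.

Todd, M.J., 1986. Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems. *Math. Programming*, 35: 173-192.

Wainrib, G. and J. Touboul, 2013. Topological and dynamical complexity of random neural networks. *Phys. Rev. Lett.*, 110: 118101.

Wang, S. and X. Yang, 2008. A power penalty method for linear complementarity problems. *Oper. Res. Lett.*, 36: 211-214.
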